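# The Price of Competing with the Best Query Policy in Active Sequential Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active sequential prediction-powered mean estimation when the query policy must compete with a class of covariate-dependent policies. Sfyraki and Wang (2026) proved a non-asymptotic error bound relative to the best *constant* query probability, assuming bounded updates and an oracle for the prediction error. We assume only finite variance and ask for error at most $\sqrt{C\,V^*\log(1/\delta)/T}$, where $V^*$ is the variance of the best policy in the class. The smallest possible $C$ is governed by $S$, the label cost of the pointwise largest query probability in the class, measured in units of the budget. At high confidence and small label fractions, the optimal constant is exactly $2S$ for policies that ignore past labels. We give an adaptive policy that attains $S+O(\sqrt{S\log S})$. No procedure beats $S$ on any class, and some classes require $S+\Omega(\sqrt{S/\log S})$. For the constant-probability benchmark, our bound has the optimal leading factor $\sqrt2$ and no regret or bias term.

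## 1 Introduction

Estimating a mean is difficult when labels are expensive, even if covariates and machine predictions are plentiful. Active statistical inference (Zrnic and Candès, 2024) addresses this by choosing a query probability for each arriving covariate and using the queried labels to correct the predictions. The best query policy depends on where the predictor errs, which is unknown in advance.

Sfyraki and Wang (2026) gave a non-asymptotic analysis in which the query probability is learned online. Their benchmark is the best constant probability, which is simply the largest one the budget allows. They also observed that uncertainty-based querying often fails to improve on it. This leaves open what can be guaranteed against policies that do use the current covariate.

We answer this question for policy classes with a finite bracketing number. Let $S$ be the label cost of the envelope $\sup_\pi\pi(x)$ of the class, divided by the budget. Let $C^*$ be the smallest constant $C$ for which error $\sqrt{C\,V^*\log(1/\delta)/T}$ can be guaranteed over all finite-variance distributions, in the regime specified in Section 6. We prove that

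$$
\max\{2,S\}\;\le\;C^*\;\le\;\min\Big\{2S,\;S+c\sqrt{S\log(eS)}\Big\}
\tag{1}
$$

for an absolute constant $c$. We also construct classes with $C^*\ge S+c'\sqrt{S/\log S}$. Thus the leading term as $S$ grows is determined for every class, and the worst-case second term is determined up to one logarithm. Both upper bounds come from finite-sample theorems.

There are two sources of error. Gaussian noise costs a constant $2$, but the labels reveal where it is. An outlier too rare to appear in the sample costs only a constant $1$, but it can hide anywhere under the envelope. Our policy pays once for the whole envelope, then buys more labels only under policies whose requirements on the estimate contradict each other. A deterministic argument shows that few such purchases are needed.

## 2 Preliminaries and Notation

The pairs $(x_t,y_t)$, $t\in[T]$, are i.i.d. with $\mathbb E y^2<\infty$, and the target is $\mu_y=\mathbb Ey$. Let $\mathcal F_t$ be the history through round $t$. A square-integrable predictor $f_t$ and a query policy $\pi_t$ are chosen from past observations. The label is revealed when $\xi_t\sim\mathrm{Bernoulli}(\pi_t(x_t))$ equals one. The number of queried labels must satisfy $\mathbb E T_{lab}\le T_b$, and we set $\tau=T_b/T$.

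For $\pi_t>0$, the update

$$g_t=f_t(x_t)+(y_t-f_t(x_t))\frac{\xi_t}{\pi_t(x_t)}$$

has conditional mean $\mu_y$ and conditional variance $V_t(\pi_t)$, where

$$
V_t(\pi)=\operatorname{Var}(y)+\mathbb E\Big[(y_t-f_t(x_t))^2\Big(\frac1{\pi(x_t)}-1\Big)\,\Big|\,\mathcal F_{t-1}\Big].
\tag{2}
$$

**The earlier bound.** Theorem 2 of Sfyraki and Wang (2026) assumes $|g_t|\le G$ and an oracle, bounded by $B$, that approximates the mean squared residual within factors $c_0,c_1$. Their query probabilities lie in $[\beta,\tau]$. With $\ell=\log(\log T/\delta)$, the theorem bounds the error of $T^{-1}\sum_{s\le t}g_s$, for all $t\le T$, by

$$
\frac{\max\big\{4\sqrt{\ell\,\Psi},\ 2(G+|\mu_y|)\ell\big\}}{T}+\Big(1-\frac tT\Big)|\mu_y|,
\qquad
\Psi=c_0c_1\sum_{s\le t}V_s(\tau)+O\Big(\frac{c_0B\sqrt T}{\beta^2}\Big).
\tag{3}
$$

**Policy classes.** Let $\Pi$ be a class of policies $\pi:\mathsf X\to(0,1]$ with $\mathbb E\pi(x)\le\tau$. Define

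$$\bar\pi(x)=\sup_{\pi\in\Pi}\pi(x),\qquad S=\frac{\mathbb E\bar\pi(x)}{\tau},\qquad \bar p=\sup_x\bar\pi(x).$$

We assume that $S\ge1$ and that $\bar\pi$ is almost everywhere the supremum of a countable subclass. When the predictor is a fixed function $f$, we drop the time index and write $V^*=\inf_{\pi\in\Pi}V(\pi)$.

A *cover* of $\Pi$ is a finite set $\mathcal Q$ of functions with $0<q\le\bar\pi$ and $\mathbb Eq\le2\tau$, such that each $\pi\in\Pi$ lies below some $q\in\mathcal Q$. A finite class covers itself. More generally, any finite set of $L^1$ brackets of width $\tau$ gives a cover, by truncating the upper brackets at $\bar\pi$. Here are three examples.

- Constant probabilities in $[\beta,\tau]$ have $S=1$.
- The mixtures $(1-\lambda)\pi+\lambda\tau$, $\lambda\in[0,1]$, of a fixed uncertainty-based policy with the uniform policy have $S\le2$.
- Consider all policies bounded by $b\tau\le 1$, with $b\ge1$, that are nondecreasing in a continuously distributed uncertainty score. At upper quantile $u$ the envelope is $\tau\min\{b,1/u\}$, so $S=1+\log b$. Yet $V^*$ can be about $b$ times smaller than $V(\tau)$. A cover exists by Theorem 2.7.5 of van der Vaart and Wellner (1996).

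## 3 Related Work

**Active Statistical Inference.** Zrnic and Candès (2024) build on prediction-powered inference (Angelopoulos et al., 2023). Later work protects against poor uncertainty scores (Li et al., 2025), optimizes over smooth policy classes (Ma and Candès, 2026), and samples adaptively from a pool (Wu et al., 2026). The efficiency guarantees in this line are mainly asymptotic. Hsu and Shekhar (2026) construct confidence sequences for binary labels and choose queries using the two endpoints of the current interval, which resembles our pairwise rule in spirit. The closest work is Sfyraki and Wang (2026).

**Adaptive Allocation.** Online variance reduction and adaptive Neyman allocation approach the oracle variance up to additive regret (Borsos et al., 2018; Dai et al., 2023; Chen et al., 2025), under boundedness or higher-moment conditions. Our guarantee is multiplicative and uniform over finite-variance laws. Theorem 5 shows that the oracle's accuracy cannot be matched uniformly once $S>2$.

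**Heavy-Tailed Mean Estimation.** For one i.i.d. sample, the optimal factor $\sqrt2$ was attained by Catoni (2012) with known variance and by Lee and Valiant (2022) with unknown variance. See also Devroye et al. (2016) and van Parys and Zwart (2026). Wang and Ramdas (2023) give anytime bounds with a known variance bound. Our logarithmic statistics descend from Catoni's.

**Borrowed Techniques.** Lemma 2 is a pathwise counterpart of the Hellinger bound of Nishiyama (2020), and intersecting intervals over candidate variances is a Lepski-type device. Lemma 3 uses the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999). Agrawal et al. (2021) use related mixtures under moment constraints. The quantity $S$ is the integral of Shtarkov (1987) for the sampling densities. Weighting labels by total sampling intensity is the balance heuristic of Veach and Guibas (1995), used adaptively by Cornuet et al. (2012). Rare-outlier lower bounds appear in Devroye et al. (2016).

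## 4 Non-asymptotic Analysis of the Mean Estimator

We first replace the running average by an estimator that needs no bound on the updates. Two standard facts will be used.

> **Lemma 1** (Ville, 1939; Lugosi and Mendelson, 2019, Theorem 2).
> (a) A nonnegative supermartingale starting at $1$ ever reaches $b>0$ with probability at most $1/b$.
> (b) For i.i.d. variables of variance $\sigma^2$, the median of $k$ means of disjoint groups of size $s$ is within $2\sigma/\sqrt s$ of the mean with probability at least $1-e^{-k/8}$. In particular, for $L\ge1$ and $n\ge9L$ observations, $k=\lceil8L\rceil$ gives error at most $9\sigma\sqrt{L/n}$ with probability at least $1-e^{-L}$.

Fix $L\ge1$ and let $\varphi(z)=(e^z-1)/z$. For data $z_1,\dots,z_n$, a candidate mean $u$ and a candidate total variance $v>0$, define

$$
\Lambda(z_{1:n};u,v)=\max_{a^2\le b\le2L/v}\Big\{\sum_{i\le n}\log\big(1+2a(z_i-u)+b(z_i-u)^2\big)-bv\Big\},
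\qquad
R_n(v)=\varphi\Big(\frac{2L}n\Big)\frac{\sqrt{2Lv}}n .
$$

Call $(u,v)$ *plausible* if $\Lambda<L$. The sample mean with a sufficiently large $v$ is always plausible, because $\log(1+z)\le z$.

> **Lemma 2.** If $(u,v)$ and $(u',v')$ are plausible, then $|u-u'|\le R_n(v)+R_n(v')$.

The closed intervals $u\pm R_n(v)$ over all plausible pairs therefore have a common point. We let $\mathrm{Est}(z_{1:n})$ be the midpoint of their intersection.

For $0<v_0\le v_1$, put

$$\delta_L=160L^2\big(1+\log_2(v_1/v_0)\big)e^{-L}.$$

The numbers $v_0,v_1$ are used only in the analysis.

> **Lemma 3.** Let $(X_t)$ be martingale differences with finite conditional variances, whose sum through time $t$ is $\Psi_t$. With probability at least $1-\delta_L$, we have $\Lambda(X_{1:t};0,v)<L$ for all $t$ and all $v\in[v_0,v_1]$ with $v\ge\Psi_t$.

> **Theorem 1.** Take any predictable $f_t$ and $\pi_t>0$ with finite conditional variances, and let $\Psi_t=\sum_{s\le t}V_s(\pi_s)$. With probability at least $1-\delta_L$, for all $t$ with $\Psi_t\le v_1$,
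> $$|\mathrm{Est}(g_{1:t})-\mu_y|\le\varphi\Big(\frac{2L}t\Big)\frac{\sqrt{2L\max\{\Psi_t,v_0\}}}{t}.$$

To compare with (3), take $\pi_t\equiv\tau$, $v_0=G^2$ and $v_1=TG^2$. Confidence $1-\delta$ then requires $L=\ell+O(\log(2+\ell))$, and $\varphi(2L/t)\to1$ as $t/L\to\infty$. The leading factor falls from $4\sqrt{c_0c_1}$ to $\sqrt2$. The oracle, the regret term and the bias term all disappear. Like (3), our bounds involve population variances, so they are error guarantees rather than computable confidence intervals.

## 5 Policy of Querying the Ground Truth

### 5.1 Querying from the envelope

The simplest way to compete with all of $\Pi$ is to keep each round independently with probability $1/S$ and to use $\bar\pi$ in the kept rounds. This spends $\tau$ labels per round in expectation. Let $n_t$ be the number of kept rounds through time $t$, and let $\hat\mu_t$ be $\mathrm{Est}$ applied to their updates.

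> **Theorem 2.** Let $(f_t)$ be predictable, with each $V_t(\bar\pi)$ finite, and let $\Psi_t^*=\inf_{\pi\in\Pi}\sum_{s\le t}V_s(\pi)$. With probability at least $1-\delta_L$, for all $t$ with $n_t\ge1$ and $\Psi_t^*\le v_1$,
> $$|\hat\mu_t-\mu_y|\le\varphi\Big(\frac{2L}{n_t}\Big)\frac{\sqrt{2L\max\{\Psi^*_t,v_0\}/S}}{n_t}.$$

Since $n_t\sim\mathrm{Binomial}(t,1/S)$, this gives the constant $2S$. We next show that, for large $S$, using the observed labels halves it.

### 5.2 Querying to resolve conflicts

From now on the predictor $f$ is fixed. Write $r=y-f(x)$ and $\nu=\mathbb Er$. Estimating $\mathbb Ef(x)$ needs no labels, so we focus on $\nu$.

The policy has parameters $m\in\mathbb N$, $L\ge1$ and $w\in(0,1/2]$. It works in blocks of $m$ rounds. Block $j$ uses a policy $p_j$, starting with $p_0=\bar\pi$. Let $N_i=p_0+\dots+p_i$. Let $\mathcal L_i$ be the set of labeled rounds in blocks $0,\dots,i$, and let $j(t)$ be the block containing round $t$.

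Put $F(u,\kappa)=\log(1+2u+u^2/\kappa)$. For a scale $A>0$ and $q\in\mathcal Q$, define

$$
U_i^\pm(A,q)=\frac A{2L}\sum_{t\in\mathcal L_i}F\Big(\pm\frac{Lr_t}{mAN_i(x_t)},\ \frac{(1-w)q(x_t)}{N_i(x_t)}\Big),
\qquad \bar U_i^\pm=\max_{j\le i}U_j^\pm,
$$

$$
D_i(A)=\sum_{t\in\mathcal L_i}d_t(A),\qquad
d_t(A)=\min\Big\{1,\Big(\frac{2Lr_t}{mAN_{j(t)}(x_t)}\Big)^2\Big\}.
$$

Call $A$ *admissible at stage $i$* if $D_i(A)\le15L$.

When $A$ is the true error scale of $q$, we will show that with high probability it is admissible and $\bar U_i^\pm(A,q)\le\pm\nu+A$. Since the true scale is unknown, we seek a single number $\hat\nu$ such that

$$
\pm\hat\nu\le\bar U_i^\pm(A,q)+wA\quad\text{for all admissible }A\text{ and all }q\in\mathcal Q.
\tag{4}
$$

A *conflict* is a pair of incompatible requirements in (4). That is, it is a tuple $(A,q,A',q')$ with both scales admissible and

$$\bar U_i^+(A,q)+\bar U_i^-(A',q')+w(A+A')<0.$$

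Its *level* is $\min\{A,A'\}$. By continuity, restricting to rational scales does not change (4), so all choices below can be made measurably.

> **Algorithm 1.** Run block $0$ with $p_0=\bar\pi$. For $i=0,1,\dots$:
> 1. If there is no conflict at stage $i$, return the largest $\hat\nu$ satisfying (4).
> 2. Otherwise, choose a conflict $(A,q,A',q')$ whose level is at least half the supremum of all conflict levels.
> 3. Run block $i+1$ with $p_{i+1}=\max\{q,q'\}$.

Let $J=J(w)$ be the least positive integer such that

$$
w(J+1)\ge240\log\frac{J+2}w.
\tag{5}
$$

Then $J=O(w^{-1}\log(1/w))$. The key step is the following deterministic statement.

> **Lemma 4.** On every data sequence, Algorithm 1 is well defined and stops at a stage $i\le J$.

> **Lemma 5.** Let $W=\min_{q\in\mathcal Q}\mathbb E[r^2/q(x)]$. With probability at least $1-\big(2(J+1)|\mathcal Q|^{2J}+1\big)e^{-L}$,
> $$|\hat\nu-\nu|\le(1+w)\sqrt{\frac{LW}{(1-w)m}}.$$

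Our estimator $\hat\mu$ is $\hat\nu$ plus the median of means of $f(x_1),\dots,f(x_T)$, with

$$
w=\frac12\sqrt{\frac{\log(eS)}S},\qquad m=\Big\lfloor\frac T{S+4J}\Big\rfloor,\qquad L=\log\frac{2(J+1)|\mathcal Q|^{2J}+2}{\delta}.
$$

It needs $\bar\pi$, $\mathcal Q$ and $S$, and no other information about the distribution. Below, $c$ denotes a sufficiently large absolute constant.

> **Theorem 3 (main result).** Let $\Pi$ have a cover $\mathcal Q$, and let $\bar p<1$, $\delta\in(0,1)$ and $T\ge c(S^2+L)$. Then $\mathbb ET_{lab}\le T_b$, and with probability at least $1-\delta$,
> $$|\hat\mu-\mu_y|\le\sqrt{\Big(S+c\sqrt{S\log(eS)}\Big)\frac{V^*L}{(1-\bar p)\,T}},$$
> where $L\le\log(1/\delta)+c\sqrt{S\log(eS)}\,\log(2|\mathcal Q|)$.

Repeating the algorithm at geometrically spaced times, while reusing block $0$, keeps the same leading constant at all times.

> **Theorem 4.** Let $\Pi$ and $\delta$ be as in Theorem 3, and let $T\ge3$. There is a procedure that uses at most $\tau t$ labels in expectation in the first $t$ rounds, for every $t$, with the following guarantee. With probability at least $1-\delta$, for all $t$ with $c(S^2+L)\le t\le T$,
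> $$|\hat\mu_t-\mu_y|\le\sqrt{\Big(S+cS^{2/3}\log^{1/3}(eS)\Big)\frac{V^*L}{(1-\bar p)\,t}},$$
> where $L\le\log(\log T/\delta)+c\sqrt{S\log(eS)}\,\log(2|\mathcal Q|)$.

Neither bound has an additive term, a floor on the query probability or a higher moment. We have not optimized $c$, and Theorem 2 is the better bound for moderate $S$. Theorem 2 also allows a changing predictor, which Theorems 3 and 4 do not.

## 6 Lower Bounds

Fix the covariate law and a uniformly bounded class $\mathcal R$ of positive functions with $\mathbb E\rho(x)=1$. Put $\Pi=\tau\mathcal R$, and assume that it has a cover. Neither $S$ nor the size of the cover depends on $\tau$.

Call $C$ *attainable* if there is an $M$ with the following property. Whenever

$$\log(1/\delta)\ge M,\qquad T_b\ge M\log(1/\delta),\qquad T\ge MT_b,$$

some procedure satisfies $\mathbb ET_{lab}\le T_b$ and

$$\mathbb P\Big(|\hat\mu-\mu_y|>\sqrt{C\,V^*\log(1/\delta)/T}\Big)\le\delta$$

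for every fixed predictor and label law with finite second moments. The procedure may know the covariate law and may use any estimator.

Let $C^*$ be the infimum of the attainable constants. Define $C^*_{\rm obl}$ in the same way for procedures whose queries do not depend on observed labels.

> **Theorem 5.**
> (a) Every such class satisfies (1), and $C^*_{\rm obl}=2S$.
> (b) There is an absolute constant $c'>0$ such that, for all sufficiently large $K$, some class of $K$ policies has $S=(K+1)/3$ and $C^*\ge S+c'\sqrt{S/\log S}$.

For $S=1$, part (a) shows that the factor $\sqrt2$ in Theorem 1 is optimal for the benchmark in (3). For every class, learning from labels improves the uniform constant by at most a factor of two, and this factor is attained as $S\to\infty$.

Two gaps remain. The worst-case second-order terms in Theorems 3 and 5 differ by a factor $\log S$. For anytime guarantees, we know only that the exponent of the second-order term lies between $1/2$ and $2/3$.

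## A Proofs of the Results in Section 4

**Proof of Lemma 2.** Assume $u'\ge u$. Put $s=\sqrt v+\sqrt{v'}$, $\theta=\sqrt v/s$ and $\alpha=\sqrt{2L}$. Consider the quadratics

$$
h(z)=\theta\Big(1+\alpha\frac{z-u}{\sqrt v}\Big)^2+1-\theta,\qquad
h'(z)=\theta+(1-\theta)\Big(1-\alpha\frac{z-u'}{\sqrt{v'}}\Big)^2 .
$$

The first is feasible in $\Lambda(\cdot\,;u,v)$, with $a=\theta\alpha/\sqrt v$ and $bv=\theta\alpha^2$. Likewise, the second is feasible in $\Lambda(\cdot\,;u',v')$, with $b'v'=(1-\theta)\alpha^2$. By Cauchy–Schwarz, for every $z$,

$$
h(z)h'(z)\ge\Big[\theta\Big(1+\alpha\frac{z-u}{\sqrt v}\Big)+(1-\theta)\Big(1-\alpha\frac{z-u'}{\sqrt{v'}}\Big)\Big]^2=\Big(1+\alpha\frac{u'-u}s\Big)^2 .
$$

Adding the two plausibility inequalities gives $2n\log(1+\alpha(u'-u)/s)-2L\le2L$. Hence

$$u'-u\le s\,\frac{e^{2L/n}-1}{\sqrt{2L}}=R_n(v)+R_n(v').\qquad\blacksquare$$

**Proof of Lemma 3.** Cover $[v_0,v_1]$ by at most $1+\log_2(v_1/v_0)$ intervals $[\bar v,2\bar v]$, and fix one of them. On the convex set $\mathcal D=\{(a,b):a^2\le b\le2L/\bar v\}$, define

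$$H_t(a,b)=\sum_{s\le t}\log(1+2aX_s+bX_s^2)-b\Psi_t .$$

Each $e^{H_t(a,b)}$ is a nonnegative supermartingale starting at $1$, since $1+z\le e^z$. So is its average $M_t$ over $\mathcal D$.

Suppose that $\Lambda(X_{1:t};0,v)\ge L$ for some $v\in[\bar v,2\bar v]$ with $v\ge\Psi_t$. Then $H_t(\zeta)\ge L$ for some $\zeta\in\mathcal D$, and $b\Psi_t\le4L$ on $\mathcal D$.

If $2a^2\le b$, then $(1+bX^2)^2-4a^2X^2\ge1$, so $H_t(a,b)+H_t(-a,b)\ge-8L$. The region $2a^2\le b$ occupies a fraction $1/\sqrt2$ of $\mathcal D$. Therefore $H_t\ge-4L$ on a set $\mathcal E$ occupying a fraction at least $1/(2\sqrt2)$.

Let $\varepsilon=1/(4L)$. Since $H_t$ is concave, it is at least $L-5/4$ on $(1-\varepsilon)\zeta+\varepsilon\mathcal E$. Thus

$$M_t\ge\frac{\varepsilon^2e^{L-5/4}}{2\sqrt2}\ge\frac{e^L}{160L^2}.$$

Lemma 1(a) and a union bound over the intervals finish the proof. $\blacksquare$

**Proof of Theorem 1.** Apply Lemma 3 to $X_t=g_t-\mu_y$. On its event, $(\mu_y,\max\{\Psi_t,v_0\})$ is plausible whenever $\Psi_t\le v_1$. The estimator lies in the corresponding interval. $\blacksquare$

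## B Proofs of the Results in Section 5

**Proof of Theorem 2.** Let $X_t=g_t-\mu_y$ in kept rounds and $X_t=0$ otherwise. These are martingale differences with conditional variances $V_t(\bar\pi)/S$. By (2), the variances sum to at most $\Psi_t^*/S$.

Apply Lemma 3 on the range $[v_0/S,v_1/S]$. Zero entries do not affect $\Lambda(\cdot\,;0,v)$. Hence $(\mu_y,\max\{\Psi_t^*,v_0\}/S)$ is plausible for the $n_t$ kept updates. $\blacksquare$

Lemma 4 rests on a pointwise inequality.

> **Lemma 6.** Let $0<\kappa,\kappa'\le k<1$ and $\psi=-\log(1-k)$. For $A,A'>0$, put $a=\min\{A,A'\}$ and $b=\max\{A,A'\}$. Then, for every real $z$,
> $$A\,F(z/A,\kappa)+A'F(-z/A',\kappa')\ge-4b\,\psi\min\{1,4z^2/a^2\}.$$

*Proof.* We have $1+2u+u^2/\kappa=1-\kappa+(u+\kappa)^2/\kappa$, so the left side is at least $-2b\psi$. This settles the case $|z|\ge a/2$.

Otherwise, both $z/A$ and $-z/A'$ lie in $[-1/2,1/2]$. Let $u$ be in this range.

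- If $k\le1/4$, then $F(u,\kappa)\ge\log(1+2u+4u^2)\ge2u$, because $e^s\le1+s+s^2$ for $|s|\le1$. The linear terms cancel, so the left side is nonnegative.
- If $k>1/4$, then $F(u,\kappa)\ge2\log(1+u)\ge2u-2u^2$. The left side is at least $-4z^2/a=-a\cdot4z^2/a^2$, and $a\le4b\psi$. $\blacksquare$

**Proof of Lemma 4.**

*Step 1: each conflict requires many large residuals.* Let $(A,q,A',q')$ be a conflict at stage $i$, with level $a$. Define

$$\psi(x)=-\log\Big(1-\frac{(1-w)\max\{q(x),q'(x)\}}{N_i(x)}\Big).$$

Since $q,q'\le\bar\pi\le N_i$, we have $\psi\le\log(1/w)$. Because $U_i^\pm\le\bar U_i^\pm$, the conflict gives

$$U_i^+(A,q)+U_i^-(A',q')<-w\max\{A,A'\}.$$

Apply Lemma 6 to each labeled round, with $z=Lr_t/(mN_i(x_t))$. Using $N_i\ge N_{j(t)}$, we obtain

$$
\sum_{t\in\mathcal L_i}\psi(x_t)\,d_t(a)>\frac{wL}2 .
\tag{6}
$$

The left side tends to zero as $a\to\infty$, uniformly in $q,q'$. The conflict levels are therefore bounded, and step 2 of the algorithm is well defined.

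All sufficiently large scales are admissible, so (4) contains both upper and lower bounds on $\hat\nu$. If there is no conflict, each lower bound is at most each upper bound. Hence step 1 is well defined too.

*Step 2: levels do not increase by more than a factor of two.* Suppose there are conflicts at all stages $0,\dots,J$. Let $a_i$, $\psi_i$ and $p_{i+1}$ correspond to the conflict chosen at stage $i$.

Both $D_i$ and $\bar U_i^\pm$ are nondecreasing in $i$. A conflict at stage $J$ is thus a conflict at every earlier stage. It follows that $a_i\ge a_J/2$, and so

$$
d_t(a_i)\le4\,d_t(a_J).
\tag{7}
$$

*Step 3: a covariate cannot carry much weight in total.* Fix $x$ and put $z_i=p_{i+1}(x)/N_i(x)$. If $z_i>1/2$, then $N_i(x)<2\bar\pi(x)$ and $N_{i+1}(x)>\frac32N_i(x)$. Since $N_0=\bar\pi$, this happens for at most two indices.

For every other index,

$$\psi_i(x)\le-\log(1-z_i)\le2\log(1+z_i)=2\log\frac{N_{i+1}(x)}{N_i(x)}.$$

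As $N_{J+1}\le(J+2)\bar\pi$, telescoping gives

$$
\sum_{i=0}^J\psi_i(x)\le2\log\frac1w+2\log(J+2).
\tag{8}
$$

*Step 4: conclusion.* Sum (6) over $i$, then apply (7), (8) and the admissibility of $a_J$ at stage $J$:

$$\frac{(J+1)wL}2<8\log\Big(\frac{J+2}w\Big)D_J(a_J)\le120L\log\frac{J+2}w .$$

This contradicts (5). $\blacksquare$

**Proof of Lemma 5.** The case $W=\infty$ is trivial. If $W=0$, all residuals vanish almost surely, and (4) forces $\hat\nu=0=\nu$. Otherwise, let $q$ attain $W$ and set

$$A^2=\frac{LW}{(1-w)m}.$$

Both $q$ and $A$ are deterministic.

*The scale $A$ is admissible.* For $j\ge1$ we have $p_j/N_j^2\le1/N_{j-1}-1/N_j$. Hence, on every run, $\sum_{j\ge0}p_j/N_j^2\le2/\bar\pi\le2/q$.

The functions $p_j$ and $N_j$ are known before block $j$ starts. The conditional means of the increments $\xi_td_t(A)$ therefore sum to at most

$$\frac{4L^2}{mA^2}\cdot2W\le8L.$$

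A variable $d\in[0,1]$ satisfies $\mathbb Ee^d\le\exp((e-1)\mathbb Ed)$. By Lemma 1(a), except with probability $e^{-L}$,

$$D_i(A)\le8(e-1)L+L\le15L$$

at all stages.

*The statistics are accurate.* Generate the queries as $\xi_t=\mathbf 1\{\upsilon_t\le p_{j(t)}(x_t)\}$, with independent uniform variables $\upsilon_t$. First fix a deterministic sequence $p_1,\dots,p_i$, so that the rounds are independent. Then

$$\exp\Big(\frac{2L}AU_i^\pm(A,q)\Big)=\prod_t\Big[1+\frac{\xi_t}{N_i(x_t)}\Big(\pm\frac{2Lr_t}{mA}+\frac{L^2r_t^2}{(1-w)m^2A^2q(x_t)}\Big)\Big],$$

where the product runs over blocks $0,\dots,i$ and every factor is positive. Use $1+z\le e^z$ on the mean of each factor, together with $\sum_{j\le i}p_j=N_i$. The expectation of the product is at most

$$\exp\Big(\pm\frac{2L\nu}A+\frac{L^2W}{(1-w)mA^2}\Big)=\exp\Big(\pm\frac{2L\nu}A+L\Big).$$

By Markov's inequality, each bound $U_i^\pm(A,q)\le\pm\nu+A$ fails with probability at most $e^{-L}$.

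When the algorithm selects this sequence, its statistics coincide with those just analyzed. By Lemma 4, there are at most $(J+1)|\mathcal Q|^{2J}$ possible sequences. A union bound over sequences and signs gives $\bar U_i^\pm(A,q)\le\pm\nu+A$ at the stopping stage.

On the intersection of these events, (4) yields $\pm\hat\nu\le\pm\nu+(1+w)A$. $\blacksquare$

**Proof of Theorem 3.** Here $J=O(\sqrt{S\log(eS)})$, which gives the bound on $L$. The algorithm uses at most $(J+1)m\le T$ rounds. Block $0$ costs $S\tau m$ labels in expectation, and each later block costs at most $4\tau m$. The total is at most $(S+4J)\tau m\le T_b$.

By (2), $V(\pi)\ge(1-\bar p)\mathbb E[r^2/\pi]$. Keeping only the event $\xi_t=0$ in $\mathbb E(g_t-\mu_y)^2$ gives $V(\pi)\ge(1-\bar p)\mathbb E(f-\mu_y)^2$. Therefore

$$
\max\{W,\operatorname{Var}f(x)\}\le\frac{V^*}{1-\bar p}.
\tag{9}
$$

The condition on $T$ ensures that $T\ge9L$ and $m\ge(1-w)T/(S+4J)$. By Lemmas 1(b) and 5, with probability at least $1-\delta$,

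$$|\hat\mu-\mu_y|\le\Big(\frac{1+w}{1-w}\sqrt{S+4J}+9\Big)\sqrt{\frac{V^*L}{(1-\bar p)T}} .$$

The square of the first factor is $S+O(wS+J+\sqrt S)=S+O(\sqrt{S\log(eS)})$. $\blacksquare$

**Proof of Theorem 4.** Set

$$w=\frac12\Big(\frac{\log(eS)}S\Big)^{1/3},\quad J=J(w),\quad\Gamma=S+\frac{6J}w,\quad t_j=\frac{\Gamma(1+w)^j}{w},\quad m_j=\Big\lfloor\frac{t_j}\Gamma\Big\rfloor .$$

*The procedure.* During the rounds in $(t_j,t_{j+1}]$, extend the sample collected under $\bar\pi$ to $m_j$ rounds. Run Algorithm 1 with $m=m_j$, using that sample as block $0$ and fresh rounds for the other blocks. This needs at most $(J+1)m_j\le wt_j/3\le wt_j-1$ rounds, which can be reserved in advance.

Add the median of means of the first $\lfloor t_{j+1}\rfloor$ predictions to the output. Report the sum throughout $(t_{j+1},t_{j+2}]$.

*The budget.* The expected number of labels through run $j$ is at most

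$$\tau\Big(Sm_j+4J\sum_{i\le j}m_i\Big)\le\frac{\tau t_j}\Gamma\Big(S+\frac{4J(1+w)}w\Big)\le\tau t_j .$$

Run $j$ starts after time $t_j$, so the budget holds at every time.

*The error.* There are at most $3w^{-1}\log T$ runs. Take

$$L=\log\frac{3\log T\,\big(2(J+1)|\mathcal Q|^{2J}+2\big)}{w\delta},$$

which satisfies the stated bound. For $t\in(t_{j+1},t_{j+2}]$, we have $m_j\ge(1-w)t/((1+w)^2\Gamma)$ and $\lfloor t_{j+1}\rfloor\ge t/2$.

Combine Lemmas 1(b) and 5 with (9), and take a union bound over runs. With probability at least $1-\delta$, for all $t\le T$ with $t>\max\{t_1,18L\}$,

$$|\hat\mu_t-\mu_y|\le\Big(\frac{(1+w)^2}{1-w}\sqrt\Gamma+13\Big)\sqrt{\frac{V^*L}{(1-\bar p)t}} .$$

The square of the first factor is $S+O(wS+J/w+\sqrt S)=S+O(S^{2/3}\log^{1/3}(eS))$. Finally, $t_1=O(S^2)$. $\blacksquare$

## C Proofs of the Results in Section 6

**Upper bounds in Theorem 5(a).** Write $\ell_0=\log(1/\delta)$. The case $V^*=\infty$ is trivial. If $V^*=0$, every update in Theorem 2 equals $\mu_y$, and the estimator is exact as soon as one round is kept.

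Otherwise, apply Theorem 2 with $v_0=v_1=TV^*$ and with $L=\ell_0+O(\log\ell_0)$ chosen so that $\delta_L\le\delta/2$. For fixed $\eta\in(0,1)$, Chernoff's bound gives $n_T\ge(1-\eta)T/S$ except with probability $e^{-\eta^2T/(2S)}$. This is at most $\delta/2$ for large $M$. Hence $C^*\le C^*_{\rm obl}\le2S$.

In Theorem 3, $L/\ell_0\to1$ and $\bar p\to0$ as $M\to\infty$. This gives the other upper bound.

**Setup for the lower bounds.** Let $C>0$ be attainable. Take a sequence along which $\ell_0$, $T_b/\ell_0$ and $T/T_b$ all diverge. Fix $\eta\in(0,1)$, to be sent to zero at the end.

We use $f\equiv0$. For any $\rho\in\mathcal R$, the permitted error is then at most

$$
\sqrt{C\ell_0\,\mathbb E[y^2/\rho(x)]/T_b}.
\tag{10}
$$

Let $n_B$ be the number of labels queried in a set $B$. Suppose the labels vanish on $B$ under a law $Q$. Form $P$ by replacing each such label with a nonzero value, independently with probability $p$.

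Couple the two runs. Given the run under $Q$, no queried label changes with probability $(1-p)^{n_B}$. Hence $P(E)\ge\mathbb E_Q[(1-p)^{n_B}\mathbf 1_E]$ for every event $E$ determined by the run. Consequently, if $P(E)\le\delta$ and $p\to0$, then

$$
Q\big(E\cap\{n_B\le(1-\eta)\ell_0/p\}\big)\le\delta\,(1-p)^{-(1-\eta)\ell_0/p}\to0 .
\tag{11}
$$

Choose finitely many $\rho_j\in\mathcal R$, and partition $\mathsf X$ into sets $B_j$ on which $\rho_j$ is the largest of them. Put $s_j=\mathbb E[\rho_j\mathbf 1_{B_j}]$ and discard null sets. By monotone convergence, $\sum_js_j$ can be made arbitrarily close to $S$.

**The bound $C\ge S$.** Let $y\equiv0$ under $Q$. Then $Q(\hat\mu=0)\ge1-\delta$.

Form $P$ by setting the label on $B_j$ to $\rho_j(x)$ with probability $p=(1+\eta)C\ell_0/(s_jT_b)$. Its mean is $ps_j$, while (10) equals $ps_j/\sqrt{1+\eta}$. Thus $P(\hat\mu=0)\le\delta$, and (11) gives

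$$\mathbb E_Qn_{B_j}\ge(1-o(1))\frac{1-\eta}{1+\eta}\cdot\frac{s_jT_b}C .$$

Summing over $j$ and using the budget yields $C\ge S$.

**The bounds $C\ge2$ and $C^*_{\rm obl}\ge2S$.** Put $\theta^2=(1+\eta)C\ell_0/(s_jT_b)$, which tends to zero. Let $y=\rho_j(x)\mathbf 1_{B_j}(x)Z$, where $Z\sim N(0,1)$ under $Q$ and $Z\sim N(\pm\theta,1)$ under $P_\pm$.

The means under $P_\pm$ are $\pm\theta s_j$, and (10) is smaller than $\theta s_j$ once $\theta^2<\eta$. So $E=\{\hat\mu\le0\}$ satisfies $P_+(E)\le\delta$ and $P_-(E^c)\le\delta$.

Let $I=n_{B_j}\theta^2/2$, and let $Y$ be $\theta$ times the sum of the queried values of $Z$ in $B_j$. The log-likelihood ratio of $Q$ to $P_\pm$ is $I\mp Y$, and $\mathbb E_QY^2=2\mathbb E_QI$. Jensen's inequality gives

$$\mathbb E_Q[(I-Y)\mathbf 1_E]\ge Q(E)\log\frac{Q(E)}\delta,\qquad\mathbb E_Q[(I+Y)\mathbf 1_{E^c}]\ge Q(E^c)\log\frac{Q(E^c)}\delta .$$

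Adding them shows that $\mathbb E_QI+\sqrt{2\mathbb E_QI}\ge\ell_0-\log2$. Therefore

$$\mathbb E_Qn_{B_j}\ge(2-o(1))\frac{s_jT_b}{(1+\eta)C}.$$

Taking a single policy and $B_1=\mathsf X$ gives $C\ge2$. If the queries do not depend on labels, then $\mathbb En_{B_j}$ is the same under every label law. We may then sum over $j$ to obtain $C\ge2S$. This proves (a).

**Proof of Theorem 5(b).** Let $x$ be uniform on $\{0,\dots,K\}$, with $K\ge3$. For $k\in[K]$, let $\rho_k$ equal $(K+1)/3$ at the points $0$ and $k$, and $(K+1)/(3(K-1))$ elsewhere. Then $\mathbb E\rho_k=1$ and $S=(K+1)/3$.

Put $\lambda=3C\ell_0/T_b\to0$ and $h=(K+1)/\lambda$. Define the law $P_k(\theta,\theta',H)$ as follows:

- at the point $0$, the label is $h$ with probability $\lambda\theta$;
- at the point $k$, the label is $Hh$ with probability $\lambda\theta'$;
- all other labels are zero.

Its mean is $\theta+H\theta'$. By (10) with $\rho_k$, its permitted error is at most $\sqrt{\theta+H^2\theta'}$.

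Fix $\varepsilon\in(0,1)$. Let $Q=P_k(\varepsilon,0,1)$, which does not depend on $k$, and let $E=\{\hat\mu\le\varepsilon/8\}$. Pass to a subsequence along which $Q(E)\to\alpha$. Write $n_k$ for the number of labels queried at the point $k$.

*Every point $k\ge1$ needs labels.* We have $Q(\hat\mu\le2)\ge1-\delta$. For large $H$, the event $\{\hat\mu\le2\}$ is a failure under $P_k(\varepsilon,1+\eta,H)$. By (11), with $Q$-probability tending to one,

$$n_k\ge\frac{1-\eta}{1+\eta}\cdot\frac{\ell_0}\lambda .$$

*On $E$, each of these points needs more.* Under $P_k(\varepsilon,1-\varepsilon/2,1)$, a successful estimate is at least

$$1+\varepsilon/2-\sqrt{1+\varepsilon/2}\ge\varepsilon/4.$$

So $E$ is a failure under this law. By (11), on $E$ and outside a set of vanishing $Q$-probability,

$$n_k\ge(1-\eta)\Big(1+\frac\varepsilon2\Big)\frac{\ell_0}\lambda .$$

*Avoiding $E$ requires labels at the point $0$.* Under $P_k(\varepsilon^2/100,0,1)$, a successful estimate is at most $\varepsilon^2/100+\varepsilon/10<\varepsilon/8$. So $E^c$ has probability at most $\delta$ under this law.

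Each label queried at $0$ contributes at most $\lambda\varepsilon\log(100/\varepsilon)$ to the Kullback–Leibler divergence of $Q$ from this law, and other labels contribute nothing. The chain rule and data processing give

$$\mathbb E_Qn_0\cdot\lambda\varepsilon\log(100/\varepsilon)\ge Q(E^c)\,\ell_0-\log2 .$$

*Conclusion.* The budget gives $\sum_{k=0}^K\mathbb E_Qn_k\le T_b=3C\ell_0/\lambda$. Combine the three estimates, pass to the limit and let $\eta\to0$:

$$3C\ge K+\alpha\frac{K\varepsilon}2+\frac{1-\alpha}{\varepsilon\log(100/\varepsilon)}\ge K+\min\Big\{\frac{K\varepsilon}2,\ \frac1{\varepsilon\log(100/\varepsilon)}\Big\}.$$

With $\varepsilon=(K\log K)^{-1/2}$, the minimum is $\Omega(\sqrt{K/\log K})$. Since $K=3S-1$, the claim follows for all sufficiently large $K$. $\blacksquare$
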